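# One More Visit than Phases: A Sharp Threshold for Learning Piecewise-Geodesic Trajectories from Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many visits per subject are needed to learn a population of piecewise-geodesic trajectories. Each subject goes through at most $m$ phases, with its own unobserved rupture times, and the population law has no parametric form. For bounded positions and velocities and separated ruptures, we prove that $m+1$ noisy visits identify this law on every real-analytic Riemannian manifold. When $m\geqslant2$, the geometry itself may be unknown. The threshold is sharp: $m-1$ visits fail on every manifold, and $m$ visits already fail in the plane. At the threshold, nonparametric maximum likelihood is consistent and regular parametric models are estimated efficiently, although a subject provides fewer measurements than it has latent variables. For two phases in non-positive curvature, we give an explicit inversion formula valid for all laws.

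**Keywords** Identifiability · Longitudinal data · Nonlinear mixed-effects model · Random change points · Riemannian geometry · Unique continuation

## 1 Introduction

A disease under treatment rarely keeps a single course. A tumor shrinks and then escapes the drug, at a date which differs between patients and is never observed directly. Physicians want to know how this date is distributed, and whether a fast response announces a fast relapse. A cohort may be large, but each of its members is examined only a few times.

Mixed effects models on Riemannian manifolds describe such data, whether they are scores or anatomical shapes. Schiratti et al. [18] and Bône et al. [5] obtain the individual trajectories by deforming one geodesic. Chevallier, Debavelaere and Allassonnière [8] replace it by a piecewise geodesic, in order to estimate rupture times and correlations between phases. Random change-point models are the scalar counterpart of this construction; see [6] for a recent account.

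The theory in [8] does not say whether the data determine these quantities. It concerns convergence toward a set of maximizers of the expected log-likelihood, for Gaussian random effects. It requires growth conditions which are left as a conjecture for shapes. It also requires more observations than latent variables, a condition presented there as unavoidable. Nonparametric maximum likelihood is consistent once identifiability is granted [7, 13], which leaves the same question open.

One route to identifiability is to recover each subject first, as in linear panels [1] or in mixed models made of single geodesics [3]. A population can however be identifiable when its members are not [14]. This is well understood for linear random coefficient models [2, 9] and for ensembles of linear systems [21], where a Fourier transform reduces the problem to tomography. That reduction is lost when the rupture times are random or the space is curved. We know of no sharp result with random ruptures, even for broken lines in the plane.

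In this paper, we show that **the law of a trajectory with at most $m$ phases is determined by $m+1$ visits per subject, and that this number cannot be lowered in general**. No condition on curvature, injectivity radius or growth is needed, and the random effects may depend on one another arbitrarily. The result cannot be obtained subject by subject: in dimension $d_0$, a geodesic broken into $m$ pieces has $(m+1)d_0+m-1$ parameters, whereas $m+1$ visits return $(m+1)d_0$ coordinates.

The proof spends two visits on the initial state and a single one on each rupture. Its main step is a unique continuation lemma for a family of transport equations indexed by the rupture time, which we prove by Holmgren's duality method [12]. The link between Holmgren's theorem and support theorems for Radon transforms is due to Strichartz [19] and to Boman and Quinto [4]; see [16] for a general version. The lower bound extends John's equation [11] to curves with ruptures, through a dimension count familiar from the theory of D-finite functions [15].

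Section 2 defines the model. Section 3 states the identifiability theorem, whose main part is proved in Appendix A, then establishes its sharpness and its consequences for estimation. Section 4 treats two-phase models for chemotherapy monitoring, and Section 5 discusses the hypotheses.

## 2 A Distribution-Free Model for Piecewise-Geodesic Data

Subjects are followed over the time window $[0,1]$ and measured in $\mathbb R^d$. Throughout, analytic means real-analytic, and derivatives of a trajectory are taken from the right.

### 2.1 Individual Trajectories: Phases and Ruptures

We call *dynamics* a pair $(S,\mathcal K)$, where $\mathcal K\subset\mathbb R^{2d}$ is compact and $S$ is an analytic $\mathbb R^d$-valued map on a neighborhood of $\mathcal K$. Let $m\geqslant1$ and $\delta>0$. We denote by $\Gamma_m(S,\mathcal K,\delta)$ the set of continuous curves $\gamma\colon[0,1]\to\mathbb R^d$ admitting a subdivision $0=\tau_0<\dots<\tau_{r+1}=1$, with $r\leqslant m-1$, such that:

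- **(H 1)** On each $[\tau_\ell,\tau_{\ell+1}]$, the curve is $C^2$, its *state* $(\gamma,\dot\gamma)$ stays in $\mathcal K$, and $\ddot\gamma=S(\gamma,\dot\gamma)$;
- **(H 2)** $\tau_{\ell+1}-\tau_\ell\geqslant\delta$ for $1\leqslant\ell\leqslant r-1$.

We discard the interior points of the subdivision at which the velocity does not jump. The remaining ones are the *rupture times*, and their number may vary between subjects. By the Arzelà–Ascoli theorem, $\Gamma_m(S,\mathcal K,\delta)$ is compact for the uniform norm. A probability law carried by a set of this form is called *$m$-admissible*.

### 2.2 Geometrical Instances

The following lemma places geometrical models in this framework.

**Lemma 1** *Let $C$ be a compact subset of an analytic manifold $N$, and let $G\colon N\to\mathbb R^{2d}$ and $a\colon N\to\mathbb R^d$ be analytic. If $G$ is injective on $C$ and immersive at each point of $C$, there is a dynamics $(S,G(C))$ with $S\circ G=a$ on $C$.*

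*Proof* By compactness, $G$ embeds a neighborhood of $C$. Near $G(C)$, the nearest-point projection $\pi$ onto the image of this neighborhood is analytic. Take $S=a\circ G^{-1}\circ\pi$. □

Let $M$ be an embedded analytic submanifold of $\mathbb R^d$, of positive dimension, with any analytic Riemannian metric. Apply Lemma 1 to the inclusion of $TM$ in $\mathbb R^{2d}$, with $a$ the ambient acceleration of geodesics. It shows that every law of broken geodesics with at most $m$ pieces, states in a compact subset of $TM$ and $\delta$-separated ruptures is $m$-admissible. This covers logistic metrics, spheres, positive definite matrices and landmark spaces with Gaussian kernel. Section 4.1 gives an instance in which the individual phases are not geodesics.

### 2.3 The Statistical Model

The trajectories $\gamma_i$ are independent with common law $\Pi$. Subject $i$ has $k_i$ visits at times $\boldsymbol t_i=(t_{i,1}\leqslant\dots\leqslant t_{i,k_i})$, and we observe
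$$y_{i,j}=\gamma_i(t_{i,j})+\varepsilon_{i,j},\qquad\varepsilon_{i,j}\sim\mathcal N(0,\sigma^2I_d).$$
The schedules $(k_i,\boldsymbol t_i)$ are identically distributed, with $k_i$ bounded. Trajectories, schedules and noise variables are all independent. The parameter is $\theta=(\Pi,\sigma)$. Our assumption on the design concerns only a positive fraction of the cohort:

- **(H 3)** For some $k\geqslant m+1$, we have $\mathbb P(k_i=k)>0$, and the law of $\boldsymbol t_i$ given $k_i=k$ has support $\{0\leqslant t_1\leqslant\dots\leqslant t_k\leqslant1\}$.

For a finite signed measure $\nu$ on curves and $\boldsymbol t\in[0,1]^k$, let $\nu_{\boldsymbol t}$ be its image under $\gamma\mapsto(\gamma(t_1),\dots,\gamma(t_k))$. These images are the *$k$-point marginals* of $\nu$; the $0$-point marginal is the total mass. The Fourier transform $\widehat\nu_{\boldsymbol t}(\xi)$ is continuous in $(\boldsymbol t,\xi)$.

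## 3 Identifiability and Estimation

### 3.1 Identifiability from $m+1$ Visits

**Theorem 1 (Identifiability)**

1. *A finite signed measure on $\Gamma_m(S,\mathcal K,\delta)$ whose $(m+1)$-point marginals all vanish is zero.*
2. *Assume $m\geqslant2$ and (H 3). Let $\Pi$ and $\Pi'$ be $m$-admissible, possibly for different dynamics. If $(\Pi,\sigma)$ and $(\Pi',\sigma')$ give the same law to $(k_i,\boldsymbol t_i,\boldsymbol y_i)$, then $\Pi=\Pi'$ and $\sigma=\sigma'$.*

The first point is proved in Appendix A. We deduce the second from it here.

*Proof (Theorem 1, point 2)* By (H 3) and continuity, for all ordered $\boldsymbol t\in[0,1]^k$ and all $\xi$,
$$\widehat\Pi_{\boldsymbol t}(\xi)\,e^{-\sigma^2|\xi|^2/2}=\widehat{\Pi'}_{\boldsymbol t}(\xi)\,e^{-\sigma'^2|\xi|^2/2}.$$
For $t_1=t_2$ and $\xi=(v,-v,0,\dots,0)$, both Fourier transforms equal one. Hence $\sigma=\sigma'$, and the $k$-point marginals agree.

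Let $\Pi$ be carried by $\Gamma_m(S,\mathcal K,\delta)$ and $\Pi'$ by $\Gamma_m(S',\mathcal K',\delta')$. For $t<1$, the triple $(\gamma(t),\dot\gamma(t),\ddot\gamma(t))$ is a pointwise limit of linear functions of $(\gamma(t),\gamma(t+\epsilon),\gamma(t+2\epsilon))$. Since $k\geqslant3$, it has the same law under $\Pi$ and $\Pi'$.

Thus, $\Pi'$-almost surely, this triple belongs to the graph of $S|_{\mathcal K}$ at all rational $t<1$. By continuity, it does so throughout each phase. Both laws are therefore carried by $\Gamma_m(S,\mathcal K,\min(\delta,\delta'))$, and point 1 applies to $\Pi-\Pi'$. □

### 3.2 Sharpness of the Number of Visits

Consider the broken lines of $\mathbb R^{d_0}$,
$$\gamma_z(t)=a+bt+\sum_{\ell=1}^{m-1}c_\ell\,(t-\tau_\ell)_+ .$$
The parameter $z=(a,b,(c_\ell),(\tau_\ell))$ ranges over the open set $\mathcal Z\subset\mathbb R^p$ defined by $c_\ell\neq0$ and $0<\tau_1<\dots<\tau_{m-1}<1$. Here $p=m(d_0+1)+d_0-1$, and $z\mapsto\gamma_z$ is injective.

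**Theorem 2 (Non-identifiability below the threshold)** *Assume $k(d_0+1)<p$. Then every open ball in $\mathcal Z$ supports a non-zero smooth function $w$ such that all $k$-point marginals of $w(z)\,\mathrm dz$ vanish. This applies to $k=m-1$ in every dimension, and to $k=m$ when $d_0\geqslant2$.*

Adding a small multiple of $w$ to a density that is bounded below on the ball changes the population and leaves the law of $k$ visits unchanged. In particular, no law with a continuous density on $\mathcal Z$ is identified.

*Proof* For smooth $\varphi$ on $\mathbb R^{1+d_0}$, set $T_\varphi(z)=\int_0^1\varphi(t,\gamma_z(t))\,\mathrm dt$. We construct a differential operator in $z$ which annihilates every product of $k$ such functions.

Let $L_\ell$ be the affine function equal to $\gamma_z$ on $[\tau_\ell,\tau_{\ell+1}]$. Its coefficients are polynomials in $z$. Define
$$I_{\ell,i,\beta}=\int_{\tau_\ell}^{\tau_{\ell+1}}t^i\,(\partial_y^\beta\varphi)(t,L_\ell(t))\,\mathrm dt,\qquad J_{\ell,i,\beta}=(\partial_t^i\partial_y^\beta\varphi)(\tau_\ell,L_\ell(\tau_\ell)).$$
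A first derivative in $z$ of one of these functions is a linear combination of functions of the same list, with $i$ and $|\beta|$ increased by at most one. The coefficients are polynomials in $z$ which do not depend on $\varphi$. Moreover, $T_\varphi=\sum_\ell I_{\ell,0,0}$.

By the Leibniz rule, all derivatives $\partial_z^\alpha(T_{\varphi_1}\cdots T_{\varphi_k})$ with $|\alpha|\leqslant N$ are combinations of one list of at most $\big(2m(N+1)^{d_0+1}\big)^k$ products. The coefficients are again polynomials independent of the $\varphi_j$. There are at least $N^p/p!$ such indices $\alpha$. For large $N$, the vectors of coefficients are therefore linearly dependent over the field $\mathbb R(z)$. Clearing denominators gives a non-zero differential operator $P$ with polynomial coefficients such that
$$P(T_{\varphi_1}\cdots T_{\varphi_k})=0\quad\text{on }\mathcal Z,\quad\text{for all }\varphi_1,\dots,\varphi_k.$$

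The formal adjoint $P^*$ is non-zero on every ball. Choose a test function $w_0$ in the given ball with $w=P^*w_0\neq0$. Then $\nu=w\,\mathrm dz$ annihilates all these products. Taking $\varphi_j(t,y)=g_j(t)e^{\mathrm i\xi_j\cdot y}$ with arbitrary $g_j$ gives $\widehat\nu_{\boldsymbol t}(\xi)=0$ for all $\boldsymbol t$ and $\xi$. □

For $M$ as in Section 2.2, let $\kappa(M,m)$ be the least $k$ such that $k$-point marginals separate the $m$-admissible laws of broken geodesics of $M$.

**Corollary 1 (Value of the threshold)** *We always have $m\leqslant\kappa(M,m)\leqslant m+1$. Moreover, $\kappa(M,m)=m+1$ if $M$ contains a totally geodesic piece of flat surface, or a totally geodesic round sphere of dimension $m$.*

*Proof* The upper bound is Theorem 1. A short geodesic segment, or a flat surface, carries all broken lines with small $a$, $b$ and $c_\ell$. Theorem 2, with $d_0=1$ or $d_0=2$, gives the corresponding lower bounds.

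On the sphere $\mathbb S^m$, choose a broken geodesic $\gamma$ with $m$ pieces whose $m+1$ vertices span $\mathbb R^{m+1}$. Let $\Pi_\pm$ be the laws of $g\gamma$, with $g$ uniform on either component of $O(m+1)$. They are mutually singular because $g\mapsto g\gamma$ is injective. Any $m$ points of $\gamma$ are fixed by a reflection, so their $m$-point marginals coincide. □

The threshold is thus exactly $m+1$ for every Riemannian product of two manifolds, including multivariate logistic models, and for positive definite matrices of size at least two with the affine-invariant metric. For two phases, it is three on all spheres of dimension at least two.

### 3.3 Existence and Consistency of the Maximum Likelihood Estimator

Let $\mathcal P$ be a weakly compact set of $m$-admissible laws, carried by a common bounded set of curves. For instance, $\mathcal P$ may consist of all laws on $\Gamma_m(S,\mathcal K,\delta)$. Set $\Theta=\mathcal P\times[\sigma_-,\sigma_+]$ with $0<\sigma_-<\sigma_+$, and let $q(\boldsymbol y\mid\boldsymbol t,\theta)$ be the density of $\Pi_{\boldsymbol t}*\mathcal N(0,\sigma^2I)$.

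**Theorem 3 (Consistency)** *Assume $m\geqslant2$ and (H 3), and let the data be generated by $\theta_*\in\Theta$. Then $\sum_{i\leqslant n}\log q(\boldsymbol y_i\mid\boldsymbol t_i,\theta)$ attains its maximum on $\Theta$. Almost surely, every sequence of maximizers converges to $\theta_*$.*

*Proof* We follow the argument of Kiefer and Wolfowitz [13]. The space $\Theta$ is compact and metrizable, and $\log q$ is continuous in $\theta$, so maximizers exist. As the curves are bounded, $|\log q|\leqslant C(1+|\boldsymbol y|^2)$, which is integrable. The normalized log-likelihood therefore converges almost surely and uniformly to the continuous function $\theta\mapsto\mathbb E_{\theta_*}\log q(\boldsymbol y\mid\boldsymbol t,\theta)$.

By Jensen's inequality, a maximizer of this limit gives the data the same law as $\theta_*$. By Theorem 1, it equals $\theta_*$. Compactness concludes the proof. □

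Suppose that $\mathcal P$ is carried by the curves of $\Gamma_m(S,\mathcal K,\delta)$ whose phase durations and velocity jumps are all at least $\delta$. These curves are a continuous injective image of a compact set of parameters: the number of ruptures, their times, and the initial state of each phase. The parameters are then continuous functions of the curve. Theorem 3 thus estimates their joint law consistently, including the dependence between phases.

### 3.4 Efficiency in Parametric Models

Since Theorem 1 holds for signed measures, it also applies to scores. Let $B$ be a compact subset of a Euclidean space, and let $\Pi_\beta=e^{f_\beta}\mu$ be probability laws on a fixed set $\Gamma_m(S,\mathcal K,\delta)$, distinct for distinct $\beta\in B$. Assume that $f_\beta(\gamma)$ is $C^1$ in $\beta$ near $B$, with $f_\beta$ and $\nabla_\beta f_\beta$ uniformly bounded. An example is a Gaussian law with unknown mean and full covariance on local coordinates of broken geodesics, truncated to a compact box.

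**Theorem 4 (Asymptotic efficiency)** *Assume $m\geqslant2$ and (H 3). Let $(\beta_*,\sigma_*)$ be interior to $B\times[\sigma_-,\sigma_+]$, and assume that $\int\nabla f_{\beta_*}\nabla f_{\beta_*}^{\top}\,\mathrm d\Pi_{\beta_*}$ is invertible. Then the Fisher information $I$ of the observations for $(\beta,\sigma^2)$ is invertible, and the maximum likelihood estimator satisfies*
$$\sqrt n\,\big(\hat\beta_n-\beta_*,\ \hat\sigma_n^2-\sigma_*^2\big)\ \Longrightarrow\ \mathcal N(0,I^{-1}).$$

*Proof* The score is continuous in the parameters and bounded by $C(1+|\boldsymbol y|^2)$. The information is therefore finite and continuous, and the model is differentiable in quadratic mean [20, Lemma 7.6].

Let $(a,b)\in\ker I$ and set $\nu=(a\cdot\nabla f_{\beta_*})\Pi_{\beta_*}$, which has total mass zero. The derivative of $q$ in the direction $(a,b)$ vanishes almost everywhere. Taking Fourier transforms and using (H 3), we get
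$$\widehat\nu_{\boldsymbol t}(\xi)=\tfrac b2\,|\xi|^2\,\widehat{(\Pi_{\beta_*})}_{\boldsymbol t}(\xi)$$
for all ordered $\boldsymbol t\in[0,1]^k$. The choice $t_1=t_2$, $\xi=(v,-v,0,\dots,0)$ gives $b=0$. Theorem 1 then gives $\nu=0$, hence $a=0$.

In a model differentiable in quadratic mean, with invertible information and a square-integrable local Lipschitz constant for the log-density, a consistent maximum likelihood estimator has the stated limit [20, Theorem 5.39]. Consistency follows from Theorem 3. □

## 4 Application to Chemotherapy Monitoring

A response followed by an escape corresponds to $m=2$. The threshold is then three visits.

### 4.1 The Shape Model with an Unknown Representative Trajectory

In the shape model of [8], a subject has two paces $\alpha_1,\alpha_2$, a rupture time $\tau$ and a space shift $w$. Placing the representative rupture at stage zero, its trajectory is
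$$\gamma(t)=F_1\big(\alpha_1(t-\tau),w\big)\,\mathbb 1_{t\leqslant\tau}+F_2\big(\alpha_2(t-\tau),w\big)\,\mathbb 1_{t>\tau},$$
with $F_1(0,\cdot)=F_2(0,\cdot)$. The maps $F_\ell$ depend on the unknown representative trajectory $\gamma_0$. They are analytic when built from flows of analytic differential equations, as with a Gaussian kernel.

Let the random effects range over a compact set $Z$. Then $w$ lies in a closed ball $W$, the paces lie in some $[\alpha_-,\alpha_+]\subset(0,\infty)$, and the stages lie in $I_1=[-s_0,0]$ and $I_2=[0,s_0]$. We assume:

- **(H 4)** The analytic map $G(\ell,s,w,\alpha)=\big(F_\ell(s,w),\,\alpha\,\partial_sF_\ell(s,w)\big)$ is an injective immersion on the disjoint union of the sets $I_\ell\times W\times[\alpha_-,\alpha_+]$.

**Corollary 2 (Three visits, piecewise shapes)** *Assume (H 3) with $m=2$. Among all pairs $(F_1,F_2)$ satisfying (H 4) and all laws of random effects on $Z$, the law of the observations determines $\sigma$ and the law of the trajectories. If $(F_1,F_2)$ ranges over a uniformly compact family of such pairs, containing the true one, Theorem 3 applies.*

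*Proof* Lemma 1, with acceleration $\alpha^2\partial_s^2F_\ell$, shows that these laws are $2$-admissible. Point 2 of Theorem 1 allows their dynamics to differ. In the last statement, $\mathcal P$ is a continuous image of the product of the compact family with the set of laws on $Z$. □

Hypothesis (H 4) holds for small exp-parallel shifts of a simple curve with a corner. Precisely, let $F_\ell(s,w)=\operatorname{Exp}_{\gamma_0(s)}(P_sw)$, where $P_s$ is the parallel transport along $\gamma_0$. Assume that $\gamma_0$ is injective on $[-s_0,s_0]$, that its two velocities at the rupture are not positively proportional, and that the shifts lie in a subspace orthogonal to both.

At $w=0$, the first two conditions make $G$ injective. The differential of $F_\ell$ is $(s',w')\mapsto s'\dot\gamma_0(s)+P_sw'$, which is injective by orthogonality, so $G$ is an immersion there. By compactness, both properties persist when $W$ is a small ball centered at zero.

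### 4.2 An Inversion Formula in Non-Positive Curvature

For two phases in non-positive curvature, we can drop both analyticity and boundedness. Let $M$ be a smooth, complete, simply connected Riemannian manifold with non-positive sectional curvature. We use two standard facts [17]: $\operatorname{Log}_y$ is $1$-Lipschitz, and $\frac12\operatorname{dist}(x,\cdot)^2$ is smooth, with gradient $-\operatorname{Log}_yx$ at $y$ and Hessian at least the identity.

**Theorem 5 (Inversion from three visits)** *Let $\bar\gamma\colon[0,1]\to M$ be the geodesic from $x$ to $z$. Let $g$ be smooth with compact support in $(0,1)\times M$, disjoint from the graph of $\bar\gamma$. There is an explicit bounded smooth function $\varphi$ such that every curve from $x$ to $z$ made of two geodesics joined at a time $\tau$ satisfies*
$$g(\tau,\gamma(\tau))=\int_0^1\varphi(t,\gamma(t))\,\mathrm dt.$$
*Consequently, every law of broken geodesics with at most one rupture is determined by the laws of $(\gamma(0),\gamma(t),\gamma(1))$, $0<t<1$.*

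*Proof* Differentiation along the first and the second phase is given respectively by the vector fields
$$X^-=\partial_t-\frac{\operatorname{Log}_yx}{t},\qquad X^+=\partial_t+\frac{\operatorname{Log}_yz}{1-t}.$$
Set $W_t=t(1-t)(X^+-X^-)=(1-t)\operatorname{Log}_yx+t\operatorname{Log}_yz$. This field vanishes at $\bar\gamma(t)$, and it is minus the gradient of a function whose Hessian is at least the identity. Its flow $\Phi^t_s$, $s\geqslant0$, therefore satisfies $\|D_y\Phi^t_s\|\leqslant e^{-s}$. Define
$$\chi(t,y)=-t(1-t)\int_0^\infty(X^-g)\big(t,\Phi^t_s(y)\big)\,\mathrm ds,\qquad\varphi=X^+\chi.$$

The flow converges to $\bar\gamma(t)$, near which $g$ vanishes. Hence $\chi$ is smooth, and it vanishes for $t$ near $0$ and $1$. By construction $W_t\chi=t(1-t)X^-g$, that is, $X^+\chi=X^-(\chi+g)$. The integral of $\varphi$ along $\gamma$ is thus $(\chi+g)(\tau,\gamma(\tau))$ over $[0,\tau]$, and $-\chi(\tau,\gamma(\tau))$ over $[\tau,1]$. This proves the formula.

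We now bound $\varphi$. Let $D=\operatorname{dist}(x,z)$ and $\varrho(s)=\operatorname{dist}(\Phi^t_s(y),\bar\gamma(t))$. On the support of $g$, the distance to $\bar\gamma(t)$ lies in some $[r_0,r_1]$ with $r_0>0$. By contraction, the flow spends a time at most $\log(r_1/r_0)$ there.

Since $|W_t|\leqslant\varrho+D$ along the flow, we have $\varrho(s)+D\geqslant e^{-s}(\varrho(0)+D)$. So $e^{-s}\leqslant C/(1+\varrho(0))$ while the flow is in the support, and $|\nabla_y\chi|\leqslant C/(1+\varrho(0))$. Next, $|\partial_tW_t|\leqslant D$, and the variational equation gives $|\partial_t\Phi^t_s|\leqslant D$. Hence $\partial_t\chi$ is bounded. As $|\operatorname{Log}_yz|\leqslant\varrho(0)+D$, the function $\varphi$ is bounded.

Finally, condition on the endpoints. The formula determines the conditional law of $(\tau,\gamma(\tau))$ off the graph of $\bar\gamma$. This pair determines the curve, and the remaining mass is that of the unbroken geodesic. □

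If $M$ is embedded in $\mathbb R^d$, the first paragraph of the proof in Section 3.1 still recovers $\sigma$ and the marginals under (H 3). Three noisy visits therefore identify all these laws, including those with untruncated log-normal paces.

## 5 Discussion and Perspective

For a population, each rupture costs one visit, whatever the dimension of the data and although its date is unknown. Consistency therefore does not require more observations than latent variables. Below the threshold, on the manifolds of Corollary 1, no cohort size can replace a further assumption on the population law.

The results have several limits. They identify the law of the trajectories, and a representative curve only when this law determines it. Outside Theorem 5, the random effects are bounded, so Gaussian effects must be truncated. The scalar logistic model of [8] with subject-specific amplitudes is not covered, because its phases do not solve a common second-order equation. Hypothesis (H 3) requires varied schedules, including close visits, and we obtain no nonparametric rate.

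Two questions seem natural. Does Theorem 1 hold for metrics which are only smooth? Is $\kappa(M,m)=m+1$ on every manifold of dimension at least two?

## A Proof of the Identifiability Theorem

Lemma 2 is a local uniqueness result for transport equations whose solutions sum to zero. Lemma 3 uses it to recover one rupture from one visit. The theorem follows by removing the ruptures in chronological order.

### A.1 Lemmas

**Lemma 2 (Unique continuation)** *Let $U\subset\mathbb R^N$ be open, $u$ a finite signed measure on $U\times[0,1]$, $x_0\in U$, and $K=\{\lambda:(x_0,\lambda)\in\operatorname{supp}u\}$. Let $X=\sum_ia_i(x,\lambda)\partial_{x_i}$ have coefficients continuous near $\operatorname{supp}u$ and analytic near $\{x_0\}\times K$. Let $\rho$ be analytic near $x_0$, with $\rho(x_0)=0$ and $\mathrm d\rho(x_0)\neq0$. Assume that:*

- *(a) $\int X\chi\,\mathrm du=0$ for all $\chi\in C^1_c(U\times\mathbb R)$;*
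- *(b) the image of $u$ on $U$ is zero;*
- *(c) $\rho(x)\geqslant0$ whenever $(x,\lambda)\in\operatorname{supp}u$ and $x$ is near $x_0$;*
- *(d) $\lambda\mapsto X\rho(x_0,\lambda)$ has at most one zero in $K$, counted with multiplicity.*

*Then $K$ is empty.*

*Proof* Suppose that $K\neq\varnothing$. We shall write every polynomial $g(x,\lambda)$ as $X\chi+\varphi(x)$ on a fixed region, and then use (a) and (b).

*1. Coordinates.* Complete $\rho$ into analytic coordinates $(\rho,x')$ centered at $x_0$, and put $s=\rho+|x'|^2$. In the coordinates $x=(s,x')$, the support of $u$ lies locally in $\{s\geqslant|x'|^2\}$. Write $X=a\,\partial_s+b\cdot\nabla_{x'}$, so that $a(0,\lambda)=X\rho(x_0,\lambda)$.

*2. Division by $a$.* Suppose first that $a(0,\cdot)$ has a zero $\lambda_0\in K$. By (d), we can choose a bounded complex neighborhood $\Omega$ of $K$, an open disc $\Delta\Subset\Omega$ centered at $\lambda_0$, and a complex polydisc $\mathcal D$ of radius $r$ centered at $x=0$, such that:

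- $a$ and $b$ are holomorphic and bounded on $\mathcal D\times\Omega$;
- $|a|\geqslant c_0>0$ on $\mathcal D\times(\Omega\setminus\Delta)$;
- $a(x,\cdot)$ has exactly one zero $\Lambda(x)$ in $\Delta$, which is simple and holomorphic in $x$.

As $\operatorname{supp}u$ is closed, we can shrink $r$ so that, above the real points of $\mathcal D$, it lies in $\{s\geqslant|x'|^2\}\times K'$ for a compact set $K'\subset\Omega\cap\mathbb R$.

For $f$ bounded and holomorphic in $\lambda\in\Omega$, set
$$Qf(x,\lambda)=\frac{f(x,\lambda)-f(x,\Lambda(x))}{a(x,\lambda)}.$$
The singularity is removable. By the maximum principle on $\Delta$, for each $x$,
$$\sup_\Omega|Qf(x,\cdot)|\leqslant\frac2{c_0}\sup_\Omega|f(x,\cdot)|.$$
Cauchy's formula on $\partial\Delta$ shows that $Q$ preserves joint continuity and holomorphy in $(x',\lambda)$.

If $a(0,\cdot)$ has no zero in $K$, make the same choices with $\Delta=\varnothing$ and set $Qf=f/a$. In both cases, $f-aQf$ does not depend on $\lambda$.

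*3. The dual equation.* For real $|s|\leqslant\eta<r$, define $Tf(s,x',\lambda)=\int_\eta^sQf(s',x',\lambda)\,\mathrm ds'$. Given a polynomial $g$, consider
$$\chi=\sum_{j\geqslant0}\big(-T\circ b\cdot\nabla_{x'}\big)^j\,Tg.$$
The $j$-th term is an integral over a simplex of volume at most $(2\eta)^{j+1}/(j+1)!$. Its integrand involves $j+1$ operators $Q$ and $j$ derivatives in $x'$. Apply Cauchy's inequality $j$ times, losing a radius $r/(2j)$ each time. On $\max_i|x'_i|<r/2$, the integrand is then bounded by $(2/c_0)(Cj)^j\sup_{\mathcal D\times\Omega}|g|$, with $C$ independent of $g$, $j$ and $\eta$.

Since $j^j\leqslant e^jj!$, the series converges uniformly when $2eC\eta<1$. Fix such an $\eta<\min(r,r^2/4)$; it does not depend on $g$. The sum is holomorphic in $(x',\lambda)$ and satisfies $\chi=T(g-b\cdot\nabla_{x'}\chi)$. It is therefore $C^1$, and
$$\chi|_{s=\eta}=0,\qquad X\chi=g-\varphi(x)$$
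for a continuous function $\varphi$.

*4. Duality.* Let $E=\{|x'|^2\leqslant s\leqslant\eta\}$. Choose a cutoff $\zeta$ equal to one near the compact set $E\times K'$ and supported in $\{-\eta<s<r,\ \max_i|x'_i|<r/2,\ \lambda\in\Omega\}$. Choose $\omega_\epsilon(s)\in[0,1]$ equal to one for $s\leqslant\eta-\epsilon$ and to zero for $s\geqslant\eta-\epsilon/2$, with $|\omega_\epsilon'|\leqslant C/\epsilon$. Applying (a) to $\zeta\omega_\epsilon\chi$ gives
$$\int_{E\times[0,1]}\omega_\epsilon\,(g-\varphi)\,\mathrm du+\int_{E\times[0,1]}\omega_\epsilon'\,a\,\chi\,\mathrm du=0.$$

The contribution of $\varphi$ vanishes by (b). Since $\chi$ vanishes at $s=\eta$, the last integral is at most a constant times $|u|\big((E\cap\{\eta-\epsilon<s<\eta\})\times[0,1]\big)$, which tends to zero with $\epsilon$.

Thus the restriction of $u$ to $(E\cap\{s<\eta\})\times[0,1]$ annihilates every polynomial, and so it is zero. Hence $u$ vanishes above a neighborhood of $x_0$, a contradiction. □

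From now on, we multiply $S$ by a cutoff equal to one near $\mathcal K$. Then $S$ is smooth and compactly supported on $\mathbb R^{2d}$, and still analytic near $\mathcal K$. All solutions of $\ddot Y=S(Y,\dot Y)$ exist for all times.

Let $L$ be a solution whose state at time zero belongs to $\mathcal K$. Denote by $Y(t;\tau,c)$ the solution with state $(L(\tau),\dot L(\tau)+c)$ at time $\tau$, and set
$$y(t;\tau,c)=Y(t;\tau,c)-L(t).$$
Let $Z_h$ be the compact set of pairs $(\tau,c)\in[0,h]\times\mathbb R^d$ for which the state of $Y(\cdot\,;\tau,c)$ stays in $\mathcal K$ on $[\tau,h]$.

**Lemma 3 (One visit for one rupture)** *For all sufficiently small $h>0$, the following holds. Let $\mu$ be a finite signed measure carried by $Z_h\cap\{\tau<h,\ c\neq0\}$. If*
$$\int_{\{\tau<t\}}\varphi\big(y(t;\tau,c)\big)\,\mathrm d\mu=0\qquad\text{for all }t\in(0,h)\text{ and }\varphi\in C_c(\mathbb R^d\setminus\{0\}),$$
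*then $\mu=0$.*

*Proof* Take $h\leqslant1$ so small that the state of $L$ stays in the region of analyticity of $S$ on a neighborhood of $[0,h]$. Let $R$ bound $|c|$ on $Z_h$, uniformly in $h\leqslant1$.

*1. Velocity as a function of position and rupture time.* We have $y(t;\tau,c)=(t-\tau)A(t,\tau,c)$, where
$$A(t,\tau,c)=\int_0^1\dot y\big(\tau+\lambda(t-\tau);\tau,c\big)\,\mathrm d\lambda$$
is smooth and vanishes for $c=0$. Since $DS$ is bounded, the variational equation gives $\|D_cA-I\|\leqslant C|t-\tau|$, uniformly in $c\in\mathbb R^d$. For $t$ and $\tau$ near zero, $A(t,\tau,\cdot)$ is therefore a diffeomorphism of $\mathbb R^d$, and $|c|/2\leqslant|A|\leqslant2|c|$.

Define the smooth map $B$ by $B(t,\tau,A(t,\tau,c))=\dot y(t;\tau,c)$. It satisfies $B(t,\tau,0)=0$ and $B(\tau,\tau,v)=v$. Hence, for $|v|\leqslant2R$,
$$|\partial_\tau B|\leqslant C|v|,\qquad\|D_vB-I\|\leqslant C|t-\tau|.$$
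For $t>\tau$, the curves solve $\dot y=V(t,y,\tau)$, where $V(t,y,\tau)=B(t,\tau,v)$ and $v=y/(t-\tau)$. Differentiating in $\tau$, we obtain
$$y\cdot\partial_\tau V=v\cdot\big(D_vB\,v+(t-\tau)\,\partial_\tau B\big)\geqslant(1-2Ch)\,|v|^2.$$
For small $h$, it follows that
$$y\cdot\partial_\tau V(t,y,\tau)>0\qquad\text{if }0\leqslant\tau<t\leqslant h\text{ and }0<|y|\leqslant2R(t-\tau).\tag{1}$$

*2. Transport.* Let $U=(0,h)\times(\mathbb R^d\setminus\{0\})$ and $X=\partial_t+V\cdot\nabla_y$. Let $u$ be the image of $\mathbb 1_{\tau<t<h}\,\mathrm dt\,\mathrm d\mu$ under the injective map
$$(t,\tau,c)\longmapsto\big(t,\,y(t;\tau,c),\,\tau\big)\in U\times[0,1].$$
We check the hypotheses of Lemma 2, with $\lambda=\tau$. For $\chi\in C^1_c(U\times\mathbb R)$, the function $t\mapsto\chi(t,y(t;\tau,c),\tau)$ vanishes near $t=\tau$ and $t=h$, and its derivative is $X\chi$. This gives (a). The assumption on $\mu$ and Fubini's theorem give (b).

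By compactness of $Z_h$, every point of $\operatorname{supp}u$ has the form $(t,y(t;\tau,c),\tau)$ with $(\tau,c)\in Z_h$ and $\tau<t$. It thus satisfies $|y|\leqslant2R(t-\tau)$. The corresponding arc has its states in $\mathcal K$, so $y$ is analytic near $(t,\tau,c)$. By the analytic inverse function theorem, $V$ is analytic near $\operatorname{supp}u$.

*3. An extremal point.* Suppose that $u\neq0$. The projection $F$ of its support on $U$ is closed in $U$ and contained in $\{|y|\leqslant2Rt\}$. The function $(h-t)|y|$ tends to zero when a point of $F$ approaches the boundary of $U$. It therefore attains a positive maximum $H$ on $F$, at some $x_0=(t_0,y_0)$. Set
$$\rho(t,y)=\log H-\log\big((h-t)|y|\big),\qquad\text{so that}\qquad X\rho=\frac1{h-t}-\frac{y\cdot V}{|y|^2}.$$

Then $\rho(x_0)=0$, $\mathrm d\rho(x_0)\neq0$, and (c) holds. The fiber $K$ above $x_0$ is non-empty and lies in the interval $[0,\,t_0-|y_0|/(2R)]$. By (1), $X\rho(x_0,\cdot)$ has a negative derivative on this interval, which gives (d). This contradicts Lemma 2.

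Hence $u=0$. By injectivity of the map defining $u$, we get $\mathbb 1_{\tau<t<h}\,\mathrm dt\,\mathrm d\mu=0$. Integrating in $t$ gives $(h-\tau)\mu=0$, and so $\mu=0$. □

### A.2 Proof of the Theorem

Write $\Gamma=\Gamma_m(S,\mathcal K,\delta)$. A *$j$-visit function* is a bounded continuous function of the values of $\gamma$ at $j$ fixed times; it is a constant when $j=0$.

We shall use the following conditioning argument twice. Let $\nu$ be a finite signed measure on $\Gamma$ and $J$ a Borel map with values in a Euclidean space. Disintegrate $\nu=\int\nu_e\,\pi(\mathrm de)$, where $\pi=J_*|\nu|$ and $\nu_e$ is carried by $\{J=e\}$.

> (∗) If $J_*(\Psi\nu)=0$ for every $j$-visit function $\Psi$, then for $\pi$-almost every $e$, all $j$-point marginals of $\nu_e$ vanish.

Indeed, for each $\Psi$ we have $\int\Psi\,\mathrm d\nu_e=0$ almost everywhere. Apply this to the real and imaginary parts of $\exp\big(\mathrm i\sum_l\xi_l\cdot\gamma(t_l)\big)$, for the countably many rational $\xi_l$ and $t_l$, and conclude by continuity.

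*Proof (Theorem 1, point 1)* We first prove the following statement by induction on $r$.

> $(P_r)$ Let $a\in[0,1)$. Let $\nu$ be a finite signed measure carried by curves of $\Gamma$ which agree on $[0,a]$, have the same velocity at $a$, and have at most $r$ ruptures in $(a,1)$. If all $r$-point marginals of $\nu$ vanish, then $\nu=0$.

For $r=0$, there is at most one such curve, and its mass is zero.

Let $r\geqslant1$, and let $L$ be the solution issued from the common state at $a$. Let $\tau(\gamma)$ be the first rupture after $a$, with $\tau=\infty$ if there is none, and let $c(\gamma)\neq0$ be the velocity jump there. These maps are Borel, since $\tau(\gamma)=\inf\{t>a:\gamma(t)\neq L(t)\}$ and right derivatives are jointly Borel in $(t,\gamma)$.

If $|\nu|(\tau<\infty)=0$, we are back to the case $r=0$. Otherwise, let $\tau_*<1$ be the essential infimum of $\tau$ under $|\nu|$. The state of $L$ at $\tau_*$ lies in $\mathcal K$, because $L$ agrees with each curve up to its first rupture. We can thus use Lemma 3 with the time origin moved to $\tau_*$. Choose $h<\min(\delta,1-\tau_*)$ small enough for that lemma, and set
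$$E=\{\tau_*\leqslant\tau<\tau_*+h\},\qquad J=(\tau,c)\ \text{ on }E.$$
By definition of $\tau_*$, we have $|\nu|(E)>0$. By (H 2), a curve of $E$ has no further rupture up to time $\tau_*+h$. It therefore equals $Y(\cdot\,;\tau,c)$ on $[\tau,\tau_*+h]$, with states in $\mathcal K$.

Let $\Psi$ be an $(r-1)$-visit function, $t\in(\tau_*,\tau_*+h)$ and $\varphi\in C_c(\mathbb R^d\setminus\{0\})$. The $r$-point marginals of $\nu$ vanish, and curves with $\tau\geqslant t$ satisfy $\gamma(t)=L(t)$. Hence
$$0=\int\varphi\big(\gamma(t)-L(t)\big)\,\Psi\,\mathrm d\nu=\int_{E\cap\{\tau<t\}}\varphi\big(y(t;\tau,c)\big)\,\Psi\,\mathrm d\nu.$$
Lemma 3 yields $J_*(\Psi\,\nu|_E)=0$.

By (∗), almost every conditional measure of $\nu|_E$ given $(\tau,c)$ has vanishing $(r-1)$-point marginals. It is carried by curves which agree on $[0,\tau]$, have the same velocity at $\tau$, and have at most $r-1$ later ruptures. By $(P_{r-1})$, it is zero. Thus $\nu|_E=0$, which contradicts $|\nu|(E)>0$. This proves $(P_r)$.

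Now let $\nu$ be a finite signed measure on $\Gamma$ with vanishing $(m+1)$-point marginals. For bounded continuous $g$ and any $(m-1)$-visit function $\Psi$,
$$\int g\Big(\gamma(0),\frac{\gamma(\epsilon)-\gamma(0)}{\epsilon}\Big)\,\Psi\,\mathrm d\nu=0.$$
Letting $\epsilon\to0$ gives $J_*(\Psi\nu)=0$ for $J=(\gamma(0),\dot\gamma(0))$. By (∗), almost every conditional measure given the initial state has vanishing $(m-1)$-point marginals. It is zero by $(P_{m-1})$ with $a=0$. Therefore $\nu=0$. □
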